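# With Two Responses, Kernel PLS Neither Shrinks nor Fits Closer than PCR, but SIMPLS Does Both

Claude

*Autonomous unpublished manuscript*

## Abstract

Improved Kernel Partial Least Squares (IKPLS) builds its regression coefficients from the $X$ rotations, $R$, and the $Y$ loadings, $Q$. With one response, the coefficients are never longer than those of least squares, and they fit at least as closely as principal component regression (PCR) with the same number $A$ of components. This article characterizes the loadings and eigenvalues that IKPLS can produce and uses the characterization to determine what remains of these guarantees with $M\ge2$ responses. Both fail already for $M=A=2$. In the worst case, PCR explains exactly $A$ times as much as IKPLS, the residual sum of squares of IKPLS is $2^{\Theta(A)}$ times that of PCR, and the IKPLS coefficients have $(1+o(1))A^{1/4}/\sqrt8$ times the Frobenius norm of the least squares coefficients. The upper bounds hold for every dataset, and two responses suffice for the lower bounds. In contrast, SIMPLS is shown to retain both guarantees for every $M$.

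## 1. Introduction

Two classical theorems describe how Partial Least Squares with one response (PLS1) compares with other regression methods. First, PLS1 fits closer than PCR with the same number of components (de Jong, 1993b). Second, PLS1 shrinks: its coefficient vector is no longer than the least squares one (de Jong, 1995; Goutis, 1996). Phatak and de Hoog (2002) and Blazère et al. (2014) gave further proofs, and del Val et al. (2023) bounded the distance to least squares. These later arguments rest on the Krylov space generated by a single response. I know of no version of either theorem for several responses (PLS2).

With several responses, there are two standard models. One is computed by NIPALS and, faster, by IKPLS (Dayal and MacGregor, 1997). The other is SIMPLS (de Jong, 1993a). They agree for one response and are usually regarded as differing only slightly otherwise.

Engstrøm (2026) accelerated IKPLS by showing that each column of $Q$ is determined by the eigenpair found earlier in the same iteration and by the norm of the score. This suggests a converse question. Which eigenpairs and score norms can occur, and what do they force on the coefficient matrix $RQ^T$?

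I show that they determine $R$ in the basis of the weights, and that they are subject to just one inequality per component. This leads to the following worst-case ratios over all datasets, where ESS and RSS are the explained and residual sums of squares.

| Ratio, $A$ components | PLS1 (known) | IKPLS, any $M\ge2$ | SIMPLS, any $M$ |
|---|---|---|---|
| ESS of PCR to ESS of PLS | $\le1$ | $A$ | $\le1$ |
| RSS of PLS to RSS of PCR | $\le1$ | $2^{\Theta(A)}$ | $\le1$ |
| Coefficient norm, PLS to least squares | $\le1$ | $(1+o(1))A^{1/4}/\sqrt8$ | $\le1$ |

Section 2 fixes the notation, and Section 3 characterizes the attainable loadings. Sections 4, 5, and 6 treat the three rows of the table for IKPLS. Section 7 treats SIMPLS, Section 8 gives two small examples, and Section 9 concludes.

## 2. Nomenclature

The notation extends that of Dayal and MacGregor (1997).

| Symbol | Meaning |
|---|---|
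| $X$, $Y$ | predictors ($N\times K$) and responses ($N\times M$) |
| $A$ | number of components, $1\le A\le\operatorname{rank}X$ |
| $w_a,r_a,t_a,q_a$ | weight, rotation, score, and $Y$ loading of component $a$ |
| $W_a,R_a,T_a,Q_a$ | matrices of the first $a$ such vectors |
| $B$, $B_a$ | least squares coefficients $X^+Y$ and PLS coefficients $R_aQ_a^T$, with $B_0=0$ |
| $Y_a$ | residual $Y-XB_{a-1}$ before component $a$ |
| $S_a$, $E_a$ | the matrices $X^TY_a=(X^TY)_a$ and $Y_a^TY_a$ |
| $h_1\ge h_2\ge\cdots$ | eigenvalues of $X^TX$ |
| $U$, $Z$ | the leading $A$ left and right singular vectors of $X$ |
| $\mathrm{ESS}$, $\mathrm{RSS}$ | $\lVert XB_A\rVert_F^2$ and $\lVert Y_{A+1}\rVert_F^2$ |
| $\mathrm{ESS}^{\rm PCR}$, $\mathrm{RSS}^{\rm PCR}$ | $\lVert U^TY\rVert_F^2$ and $\lVert (I-UU^T)Y\rVert_F^2$ |

An unmarked norm is the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $e_a$ is a coordinate vector.

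Replacing $Y$ by $XB$ changes no coefficient and no ESS, and it subtracts the same nonnegative constant from every RSS. It therefore suffices to prove the results when $Y=XB$, which is assumed from now on.

At component $a$, IKPLS takes the largest singular value $\sigma_a=\sqrt{\lambda_a}$ of $S_a$ and unit vectors with
$$S_av_a=\sigma_aw_a,\qquad S_a^Tw_a=\sigma_av_a .$$
The rotation $r_a$ is the element of $w_a+\operatorname{span}(w_1,\dots,w_{a-1})$ for which $t_a=Xr_a$ is orthogonal to the earlier scores. The weights are orthonormal, and $Y_a$ is the projection of $Y$ onto the orthogonal complement of $t_1,\dots,t_{a-1}$ (Höskuldsson, 1988). By Theorem 1 of Engstrøm (2026) and its proof,
$$q_a=\frac{Y^Tt_a}{\|t_a\|^2}=\frac{\sigma_av_a}{\|t_a\|^2}=\frac{\omega_a}{\sigma_a}v_a,\qquad\text{where }\omega_a:=\frac{\lambda_a}{\|t_a\|^2}. \tag{1}$$
Thus $E_a-E_{a+1}=\omega_av_av_a^T$ and $\mathrm{ESS}=\sum_{a\le A}\omega_a$.

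The algorithm halts when $S_a=0$. Then $Y_a=0$ and $B_{a-1}=B$, and all later coefficient matrices are defined to be $B$. The upper bounds for IKPLS are trivial if $Y_{A+1}=0$, so their proofs assume that component $A+1$ exists. They hold however ties between singular values are broken. The lower bounds use runs without ties.

## 3. Attainable $R$ and $Q$

### 3.1. Rotations from loadings

For $M=1$, the following lemma is the expansion of a conjugate gradient direction in the residuals (Hestenes and Stiefel, 1952). The scalar case of Equation (4) is the basis of the shrinkage proof of Blazère et al. (2014).

**Lemma 1.** *For every component $a$,*
$$r_a=\sum_{i\le a}\frac{\sigma_a}{\sigma_i}(v_i^Tv_a)\,w_i,\qquad \|r_a\|^2\le\lambda_a\sum_{i\le a}\frac1{\lambda_i}, \tag{2}$$
$$Y_{a+1}=Y_a-\sum_{i\le a}\frac{\omega_a}{\lambda_i}\,XX^TY_i\,v_iv_i^Tv_av_a^T. \tag{3}$$
*Moreover, with $a\le A$ in the second identity,*
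$$B^Tw_a=\frac{E_av_a}{\sigma_a},\qquad B_A^Tw_a=\frac{(E_a-E_{A+1})v_a}{\sigma_a}. \tag{4}$$

*Proof.* For $i\le a$, Equation (1) gives $Y_i^Tt_a=Y^Tt_a=\sigma_av_a$. Hence
$$\sigma_iw_i^Tr_a=v_i^TY_i^Tt_a=\sigma_av_i^Tv_a,$$
which proves (2). Substituting (1), (2), and $w_i=X^TY_iv_i/\sigma_i$ into $Y_{a+1}=Y_a-Xr_aq_a^T$ proves (3). Finally, $\sigma_aB^Tw_a=Y^TY_av_a$ and $\sigma_aB_A^Tw_a=(Y-Y_{A+1})^TY_av_a$. Since $Y_i^TY_j=E_{\max(i,j)}$, Equation (4) follows. ∎

### 3.2. Characterization

Let $v_1,\dots,v_n\in\mathbb R^M$ be unit vectors, and let $\lambda_a,\omega_a>0$ for $a\le n$. Define
$$\Pi_a=I-v_av_a^T,\qquad G_{n+1}=0,\qquad G_a=\lambda_av_av_a^T+\Pi_aG_{a+1}\Pi_a .$$
Call these parameters *admissible* if $\lambda_a\ge\|\Pi_aG_{a+1}\Pi_a\|$ for all $a$, and *strictly admissible* if every inequality is strict. The $\omega_a$ are unconstrained.

The next theorem is in the spirit of the constructions of Krylov iterations with prescribed behavior by Greenbaum et al. (1996) and Kubínová and Soodhalter (2019).

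**Theorem 1 (Attainable runs).** *The parameters come from a run of IKPLS that halts after exactly $n$ components if and only if they are admissible. In that case, they are produced by the dataset with $N=K=n$ given by*
$$(X^{-1})_{ia}=\begin{cases}\sqrt{\omega_a/\lambda_i}\;v_i^Tv_a,& i\le a,\\ 0,&i>a,\end{cases}\qquad e_a^TY=\sqrt{\omega_a}\,v_a^T. \tag{5}$$
*If they are strictly admissible, this run has no ties.*

*Proof.* In any run, $v_a$ is an eigenvector of $S_a^TS_a$, and $S_{a+1}\Pi_a=S_a\Pi_a$ by (1). Therefore
$$S_a^TS_a=\lambda_av_av_a^T+\Pi_aS_{a+1}^TS_{a+1}\Pi_a .$$
Since $S_{n+1}=0$, backward induction gives $S_a^TS_a=G_a$. The eigenvalue $\lambda_a$ is the largest exactly when the $a$th admissibility inequality holds, and it is also simple when that inequality is strict. This proves necessity.

For sufficiency, take the dataset (5). Let $\sigma_a=\sqrt{\lambda_a}$, and define $r_a$ by (2) with $w_i=e_i$. Then $Xr_a=\sqrt{\lambda_a/\omega_a}\,e_a$. Define $Y_a$ by setting the first $a-1$ rows of $Y$ to zero, and let $S_a=X^TY_a$. It follows that
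$$r_i^TS_a=\sigma_iv_i^T\quad(i\ge a),\qquad r_i^TS_a=0\quad(i<a).$$
Thus $r_i^TS_av_a=\sigma_ar_i^Te_a$ for every $i$, so $S_av_a=\sigma_ae_a$. Since $e_a-r_a\in\operatorname{span}(r_1,\dots,r_{a-1})$, also $S_a^Te_a=\sigma_av_a$.

Again $S_{a+1}\Pi_a=S_a\Pi_a$, so the first paragraph shows that $\sigma_a$ is the largest singular value of $S_a$. Given the residual $Y_a$, IKPLS may therefore choose $w_a=e_a$, and under strict admissibility it must do so up to sign. Because $X$ is upper triangular, the resulting score is $\sqrt{\lambda_a/\omega_a}\,e_a$ and the next residual is $Y_{a+1}$. Induction on $a$ completes the proof. ∎

**Corollary 1.** *Parameters with nonincreasing $\lambda_a$ are admissible, and those with strictly decreasing $\lambda_a$ are strictly admissible. In particular, every matrix without a zero column is the $Q$ of some dataset. Admissible parameters become strictly admissible when each $\lambda_a$ is multiplied by $\theta^a$, where $0<\theta<1$.*

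*Proof.* For the first claim, backward induction gives $\|G_a\|=\lambda_a$. To obtain a given $Q$, take decreasing $\lambda_a$, $v_a=q_a/\|q_a\|$, and $\omega_a=\sigma_a\|q_a\|$. For the last claim, backward induction shows that the new matrices satisfy $0\preceq G_a'\preceq\theta^aG_a$. Hence $\|\Pi_aG'_{a+1}\Pi_a\|\le\theta^{a+1}\lambda_a<\theta^a\lambda_a$. ∎

The examples below have $M=2$ and extend to larger $M$ by adding zero columns. To obtain centered data, left-multiply $X$ and $Y$ by a matrix whose columns are orthonormal and orthogonal to the all-ones vector.

## 4. Explained sum of squares

**Theorem 2 (Explained sum of squares).** *For every dataset, IKPLS satisfies $\mathrm{ESS}^{\rm PCR}\le A\cdot\mathrm{ESS}$. For every $A$, the factor $A$ is the smallest possible, even when $M=2$.*

*Proof.* **a) Upper bound.** Let $g_i=\sum_{a=i}^A\omega_a$. By Cauchy interlacing, the $j$th largest eigenvalue of $W_A^TX^TXW_A$ is at most $h_j$. Since $W_A$ and $R_A$ have the same column space,
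$$W_A(W_A^TX^TXW_A)^{-1}W_A^T=R_A(T_A^TT_A)^{-1}R_A^T.$$
Taking traces and applying (2) gives
$$\sum_{j\le A}\frac1{h_j}\le\sum_{a\le A}\frac{\|r_a\|^2}{\|t_a\|^2}\le\sum_{a\le A}\omega_a\sum_{i\le a}\frac1{\lambda_i}=\sum_{i\le A}\frac{g_i}{\lambda_i}.$$
Choose $m\le A$ to maximize $g_m/\lambda_m$. Row $j$ of $U^TY_m$ is $h_j^{-1/2}$ times row $j$ of $Z^TS_m$, so
$$\|U^TY_m\|_F^2\le\lambda_m\sum_{j\le A}\frac1{h_j}\le Ag_m. \tag{6}$$

It remains to pass from $Y_m$ to $Y=Y_m+XB_{m-1}$. For $i<m$ we have $g_i\ge g_m$, so the choice of $m$ forces $\lambda_i\ge\lambda_m$. Equations (1) and (2) then give $\|r_a\|\|q_a\|\le\omega_a\sqrt a/\sigma_m$ for $a<m$.

Now $X^TUU^T=ZZ^TX^T$, and $\langle S_m,B_{m-1}\rangle=\langle Y_m,XB_{m-1}\rangle=0$. As $2ZZ^T-I$ is orthogonal,
$$2\langle U^TY_m,U^TXB_{m-1}\rangle=\langle(2ZZ^T-I)S_m,B_{m-1}\rangle\le\sigma_m\sum_{a<m}\|r_a\|\|q_a\|\le\sum_{a<m}\sqrt a\,\omega_a .$$
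Also, $\|U^TXB_{m-1}\|_F^2\le\sum_{a<m}\omega_a$. Adding these two bounds to (6) yields
$$\|U^TY\|_F^2\le Ag_m+\sum_{a<m}(1+\sqrt a)\,\omega_a\le Ag_1=A\cdot\mathrm{ESS},$$
because $1+\sqrt a\le A$ for $a<m$.

**b) Lower bound.** Fix $0<c<A$, and apply Theorem 1 with $n=A+1$ and
$$v_1=\dots=v_A=e_1,\qquad v_n=e_2,\qquad\lambda_a=1+(n-a)\varepsilon,$$
$$\omega_1=\dots=\omega_{A-1}=\varepsilon,\qquad\omega_A=1,\qquad\omega_n=c.$$
These parameters are strictly admissible by Corollary 1. By (5), $X=\operatorname{diag}(X',c^{-1/2})$, and the last column of $X'^{-1}$ has squared norm $\sum_{i\le A}1/\lambda_i$. This exceeds $c$ for small $\varepsilon$, so $X'$ has a singular value below $c^{-1/2}$.

The one direction that PCR discards is therefore orthogonal to $e_n$, and $\mathrm{ESS}^{\rm PCR}\ge c$. Meanwhile, $\mathrm{ESS}=1+(A-1)\varepsilon$. Let $\varepsilon\to0$ and then $c\to A$. ∎

## 5. Residual sum of squares

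For the residual, losses incurred by successive groups of components can multiply. The upper bound below uses a dimension count familiar from the analysis of greedy reduced bases (Binev et al., 2011).

**Theorem 3 (Residual sum of squares).** *For every dataset, IKPLS satisfies*
$$\mathrm{RSS}\le 3(A+1)^2\,4^A\cdot\mathrm{RSS}^{\rm PCR}.$$
*Even when $M=2$, the factor cannot be replaced by any number below $(7/4)^{\lfloor A/4\rfloor}$.*

*Proof.* **a) Upper bound.** Scale $X$ so that $h_A=1$, which changes no fitted value. Let $\rho_a=\|(I-UU^T)Y_a\|_F$, so that $\rho_1^2=\mathrm{RSS}^{\rm PCR}$. The leading $A$ singular values of $X$ are at least $1$ and the others are at most $1$. Hence $\|U^TY_a\|\le\sigma_a$, and
$$\|Y_a\|^2\le\lambda_a+\rho_a^2,\qquad\|Y_a\|_F^2\le A\lambda_a+\rho_a^2,\qquad\|(I-ZZ^T)w_a\|^2\le\frac{\rho_a^2}{\lambda_a}. \tag{7}$$
The vectors $w_1,\dots,w_{A+1}$ are orthonormal and $Z$ has $A$ columns, so $\sum_{a\le A+1}\|(I-ZZ^T)w_a\|^2\ge1$. There is thus a first index $m\le A+1$ with $\lambda_m\le(A+1)\rho_m^2$. By (7),
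$$\mathrm{RSS}\le\|Y_m\|_F^2\le(A+1)^2\rho_m^2. \tag{8}$$

To bound $\rho_m$, put
$$c=1+\frac1{A+1},\qquad\mu_a=\|Y_a\|^2,\qquad\xi_a=\|(I-UU^T)t_aq_a^T\|_F.$$
The $\mu_a$ are nonincreasing, and $\omega_a=\|Y_a^Tt_a\|^2/\|t_a\|^2\le\mu_a$. For $a<m$, Equation (7) gives $\mu_a\le c\lambda_a$.

By the scaling of $X$, every nonzero $x\in\operatorname{span}(w_1,\dots,w_a)$ satisfies
$$\frac{\|(I-UU^T)Xx\|^2}{\|Xx\|^2}\le\frac{\|(I-ZZ^T)x\|^2}{\|x\|^2}.$$
The matrix $X$ maps this span bijectively onto $\operatorname{span}(t_1,\dots,t_a)$. By the Courant–Fischer theorem, the ordered eigenvalues of $I-UU^T$ compressed to the span of the scores are at most those of $I-ZZ^T$ compressed to the span of the weights. Comparing traces gives, for $a<m$,
$$\sum_{i\le a}\frac{\xi_i^2}{\mu_i}\le\sum_{i\le a}\frac{\xi_i^2}{\omega_i}\le\sum_{i\le a}\|(I-ZZ^T)w_i\|^2\le c\sum_{i\le a}\frac{\rho_i^2}{\mu_i}.$$
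The partial sums $s_a=\sum_{i\le a}(c\rho_i^2-\xi_i^2)/\mu_i$ are therefore nonnegative. Summation by parts gives
$$\sum_{i\le a}(c\rho_i^2-\xi_i^2)=\mu_as_a+\sum_{i<a}(\mu_i-\mu_{i+1})s_i\ge0.$$
Since $\rho_{i+1}\le\rho_i+\xi_i$, the Cauchy–Schwarz inequality yields, for $a<m$,
$$\rho_{a+1}^2\le\rho_1^2+\sum_{i\le a}(2\rho_i\xi_i+\xi_i^2)\le\rho_1^2+(2\sqrt c+c)\sum_{i\le a}\rho_i^2.$$
By induction, $\rho_m^2\le(1+\sqrt c)^{2(m-1)}\rho_1^2\le(4c)^A\rho_1^2\le3\cdot4^A\rho_1^2$. Combine this with (8).

**b) Lower bound.** Let $k=\lfloor A/4\rfloor$, and let $z_0\in\mathbb R^2$ be a unit vector. For $j=0,\dots,k-1$, choose a unit vector $u_j\perp z_j$ and set
$$f_j=\frac12u_j+\frac{\sqrt3}2\frac{z_j}{\|z_j\|},\qquad z_{j+1}=z_j-\frac{\sqrt3}2\|z_j\|u_j .$$
Then $\|z_k\|^2=(7/4)^k$. For $0<\gamma<1$, define $n=A$ components as follows.

| Component $a$ | $v_a$ | $\lambda_a$ | $\omega_a$ |
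|---|---|---|---|
| $4j+1,\ 4j+2,\ 4j+3$ | $f_j$ | $(3+\gamma)\gamma^j$ | $\gamma^{j+1}$ |
| $4j+4$ | $u_j$ | $4\gamma^j$ | $2\gamma^j$ |
| $4k<a\le A$ | $e_1$ | $\gamma^a$ | $\gamma^{a+1}$ |

*Strict admissibility.* Proceed backward. The components after $4k$ have decreasing $\lambda_a$. At $a=4j+4$, the number $\theta=\|\Pi_aG_{a+1}\Pi_a\|$ satisfies
$$\theta\le\|G_{a+1}\|<4\gamma^{j+1}<\lambda_a.$$
The angle between $f_j$ and $u_j$ is $60^\circ$. Hence, at each of the three preceding components,
$$\|\Pi_aG_{a+1}\Pi_a\|=3\gamma^j+\theta/4<(3+\gamma)\gamma^j.$$

*The limit $\gamma\to0$.* Let $(X,Y)$ be given by (5). For $i\le a$, the ratio $\omega_a/\lambda_i$ tends to $0$ unless $a=4j+4$ and $i>4j$. In that case, it tends to $2/3$ for $i<a$ and to $1/2$ for $i=a$. The nonzero columns of the limit of $X^{-1}$ thus have disjoint supports and squared norms $3\cdot\frac23\cdot\frac14+\frac12=1$. So, for $k\ge1$, the number $h=(1-\gamma)/\|X^{-1}\|^2$ lies below every eigenvalue of $X^TX$ and tends to $1$. For $k=0$, the choice $h=1$ has these properties once $\gamma$ is small.

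*One more predictor.* Consider the dataset
$$X_*=\begin{pmatrix}X&0\\0&\sqrt h\end{pmatrix},\qquad Y_*=\begin{pmatrix}Y\\ \varepsilon z_0^T\end{pmatrix}.$$
It has $\mathrm{RSS}^{\rm PCR}=\varepsilon^2$. Write the last row of its IKPLS residual before component $a$ as $\varepsilon y_a^T$. Then $\mathrm{RSS}/\mathrm{RSS}^{\rm PCR}\ge\|y_{A+1}\|^2$. By (3), in terms of the parameters of this enlarged run,
$$y_1=z_0,\qquad y_{a+1}=y_a-h\sum_{i\le a}\frac{\omega_a}{\lambda_i}v_av_a^Tv_iv_i^Ty_i .$$
At $\varepsilon=0$, the first $A$ leading singular values are positive and simple. Hence $\lambda_a$, $\omega_a$, and $v_av_a^T$ tend to the values in the table as $\varepsilon\to0$.

Now let $\gamma\to0$. In the limit, $y_a$ changes only at the components $4j+4$, where it is multiplied by
$$I-u_ju_j^T\bigl(2f_jf_j^T+\tfrac12u_ju_j^T\bigr)=I-u_jf_j^T-\tfrac12u_ju_j^T .$$
This matrix maps $z_j$ to $z_{j+1}$. Thus $\|y_{A+1}\|^2\to(7/4)^k$. ∎

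## 6. Norm of the coefficients

For $M=1$, Equation (4) compares the nonnegative numbers $E_a-E_{A+1}\le E_a$, which proves shrinkage. For $M\ge2$, the corresponding matrix inequality does not compare the lengths of the two vectors in (4). The next theorem measures the resulting loss.

**Theorem 4 (Expansion).** *For every dataset, IKPLS satisfies*
$$\|B_A\|_F\le\min\Bigl\{\frac{1+A^{1/4}}2,\ \frac{A^{1/4}}{\sqrt8}+3A^{1/8}\Bigr\}\,\|B\|_F .$$
*For every $A$, there is a dataset with $M=2$ and $\|B_A\|_F>\dfrac{A^{1/4}}{\sqrt8}\|B\|_F$.*

*Proof.* **a) First upper bound.** Scale $Y$ so that $\|B\|_F=1$. Let $F=E_{A+1}$, and for $a\le A$ put
$$b_a=\frac{E_av_a}{\sigma_a},\qquad c_a=\frac{(E_a-2F)v_a}{\sigma_a},\qquad x_a=v_a^Tb_a\ge0 .$$
By (4), $\sum_a\|b_a\|^2\le1$, so $\sum_ax_a\le\sqrt A$. Also, $B_A^Tw_a=(b_a+c_a)/2$ and $\|B_A\|_F^2=\sum_a\|B_A^Tw_a\|^2$.

Let $u$ be a unit vector. Since $E_a=S_a^TB$, we have $u^TE_au\le\sigma_a\|Bu\|$. Since $-E_a\preceq E_a-2F\preceq E_a$, it follows that
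$$(u^Tc_a)^2\le\frac{(u^TE_au)(v_a^TE_av_a)}{\lambda_a}\le\|Bu\|\,x_a. \tag{9}$$
Thus $\sum_a\|c_a\|^2\le\sqrt A$, and the triangle inequality gives $\|B_A\|_F\le(1+A^{1/4})/2$.

**b) Second upper bound.** Let $\delta=A^{-1/8}$ and $\phi=\|F\|$, so that $0<\phi\le\|E_a\|\le\sigma_a$. Let $J$ be the orthogonal projector onto the eigenspaces of $F$ with eigenvalues at least $\delta\phi$. Put $\alpha=\|BJ\|_F$ and $\beta=\|B(I-J)\|_F$. Then $\alpha^2+\beta^2=1$, so $\alpha\beta\le1/2$.

Let $d_a=Fv_a/\sigma_a=(b_a-c_a)/2$ and $\mathcal N=\{a\le A:\delta\sigma_a<\phi\}$. There are two cases, both of which use $v_a^TFv_a\le\sigma_ax_a$.

If $a\notin\mathcal N$, then $B_A^Tw_a=b_a-d_a$, and
$$\|d_a\|^2\le\phi\,v_a^TFv_a/\lambda_a\le\delta x_a .$$

If $a\in\mathcal N$, write
$$B_A^Tw_a=\bigl(I-\tfrac12J\bigr)b_a+\bigl[\tfrac12Jc_a-(I-J)d_a\bigr].$$
The two terms in square brackets are orthogonal. Equation (9) gives $\|Jc_a\|^2\le\alpha x_a$, and the definition of $J$ gives
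$$\|(I-J)d_a\|^2\le\delta\phi\,v_a^TFv_a/\lambda_a\le\delta x_a.$$

Combining the cases by the triangle inequality yields
$$\|B_A\|_F\le1+\Bigl(\delta\sqrt A+\frac\alpha4\sum_{a\in\mathcal N}x_a\Bigr)^{1/2}. \tag{10}$$
For $a\in\mathcal N$, we have $\|Jv_a\|^2\le v_a^TFv_a/(\delta\phi)\le x_a/\delta^2$. Consequently,
$$x_a\le\|(I-J)b_a\|+\|b_a\|\sqrt{x_a}/\delta .$$
Since $\sum_a\|(I-J)b_a\|^2\le\beta^2$, the Cauchy–Schwarz inequality gives $\sum_{a\in\mathcal N}x_a\le\beta\sqrt A+A^{1/4}/\delta$. Substituting into (10),
$$\|B_A\|_F\le1+\Bigl(\frac{\sqrt A}8+\frac54A^{3/8}\Bigr)^{1/2}\le1+\frac{A^{1/4}}{\sqrt8}+\frac{5\sqrt2}4A^{1/8}\le\frac{A^{1/4}}{\sqrt8}+3A^{1/8}.$$

**c) Lower bound.** Choose $s,c>0$ with $s^2+c^2=1$ and $c^2=\sqrt A\,s^2$. Take $n=A+1$ and
$$v_1=\dots=v_{A-1}=e_1,\qquad v_A=(s,c)^T,\qquad v_{A+1}=(-s,c)^T,$$
$$\lambda_1=\dots=\lambda_A=1,\qquad\lambda_{A+1}=(2sc)^{-2}.$$
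Since $\|\Pi_Av_{A+1}\|=2sc$, we have $G_a=I$ for all $a\le A$, and the parameters are admissible. Multiply each $\lambda_a$ by $(1-\varepsilon)^a$ to make them strictly admissible. Set $\omega_A=\omega_{A+1}=1$ and all other $\omega_a$ to $\varepsilon$.

As $\varepsilon\to0$, we have $E_a\to2\operatorname{diag}(s^2,c^2)$ and $E_a-E_{A+1}\to v_Av_A^T$ for $a\le A$, while $E_{A+1}=v_{A+1}v_{A+1}^T$. By (4),
$$\|B\|_F^2\to4(A-1)s^4+4(s^6+c^6)+4s^2c^2=4(As^4+c^4)=8c^4,$$
$$\|B_A\|_F^2\to(A-1)s^2+1=(\sqrt A+1)c^2 .$$
The ratio of the second limit to the first is $(\sqrt A+1)/(8c^2)>\sqrt A/8$. ∎

## 7. Comparison with SIMPLS

SIMPLS chooses $r_a$ to maximize $\|Y^TXr\|/\|r\|$ subject to $Xr$ being orthogonal to the earlier scores, and it regresses $Y$ on the scores (de Jong, 1993a). It halts when the maximum is zero. In this section, $r_a$, $t_a$, $B_A$, ESS, and RSS refer to that model. Both guarantees follow from one identity between the Gram matrices of its rotations and its loadings.

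**Theorem 5 (SIMPLS).** *For every dataset and every $M$, the SIMPLS norm $\|B_A\|_F$ is nondecreasing in $A$ and at most $\|B\|_F$. Moreover, $\mathrm{RSS}\le\mathrm{RSS}^{\rm PCR}$, or equivalently $\mathrm{ESS}\ge\mathrm{ESS}^{\rm PCR}$.*

*Proof.* Work in the column space of $X$, of dimension $n$. On this space, $C=(XX^T)^+$ is positive definite. Let $H=YY^T$.

When the maximum is positive, a maximizing $r$ lies in the row space of $X$. Then $t=Xr$ satisfies $r=X^+t$ and $\|r\|^2=t^TCt$. Thus $t_a$ maximizes $t^THt/t^TCt$ over nonzero $t\perp t_1,\dots,t_{a-1}$. Denote the maximum by $\nu_a$.

Normalize the scores, and complete them to an orthonormal basis $t_1,\dots,t_n$. Any added vector has $Y^Tt_a=0$ and $\nu_a=0$, so it does not change the model. We have $\nu_1\ge\dots\ge\nu_n\ge\nu_{n+1}:=0$. Stationarity of $t_a$ gives $t_i^THt_a=\nu_at_i^TCt_a$ for $i\ge a$. In this basis, therefore,
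$$H_{ij}=\nu_{\min(i,j)}\,C_{ij}. \tag{11}$$

**a) Shrinkage.** Since $B_A=\sum_{a\le A}X^+t_at_a^TY$, Equation (11) gives
$$\|B_A\|_F^2=\sum_{i,j\le A}C_{ij}H_{ij}=\sum_{i,j\le A}\nu_{\min(i,j)}C_{ij}^2 .$$
This is nondecreasing in $A$, and $B_n=B$.

**b) Fit.** Let $L_k$ be the orthogonal projector onto $\operatorname{span}(t_{k+1},\dots,t_n)$, and let $L=I-UU^T$. Then $\mathrm{RSS}=\operatorname{tr}(L_AH)$ and $\mathrm{RSS}^{\rm PCR}=\operatorname{tr}(LH)$. Equation (11) can be written as
$$H=\sum_{k=1}^n(\nu_k-\nu_{k+1})D_k,\qquad D_k=C-L_kCL_k .$$
It suffices to show that $\operatorname{tr}(L_AD_k)\le\operatorname{tr}(LD_k)$ for every $k$.

The range of $L$ is spanned by eigenvectors for the $n-A$ largest eigenvalues of $C$. By Ky Fan's maximum principle,
$$\operatorname{tr}(L'C)\le\operatorname{tr}(LC)\quad\text{whenever }0\preceq L'\preceq I\text{ and }\operatorname{tr}L'\le n-A. \tag{12}$$
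If $k\le A$, then $\operatorname{tr}(L_AD_k)=0$, and (12) with $L'=L_kLL_k$ gives $\operatorname{tr}(LD_k)\ge0$.

If $k>A$, then (12) with $L'=L_A$, together with $L\preceq I$, gives
$$\operatorname{tr}(L_AD_k)=\operatorname{tr}(L_AC)-\operatorname{tr}(L_kCL_k)\le\operatorname{tr}(LC)-\operatorname{tr}(LL_kCL_k)=\operatorname{tr}(LD_k).$$
This covers both cases. ∎

## 8. Examples

Both failures of IKPLS can be checked by hand with $K=3$ and $M=A=2$.

### 8.1. Fit

Let
$$X=\begin{pmatrix}100&0&0\\0&11&0\\0&0&10\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\0&12\\10&0\end{pmatrix}.$$
The columns of $S_1$ are orthogonal, with norms $100\sqrt2$ and $132$. After one component, the first norm is $\frac{9900}{101}\sqrt2\approx138.6$, which still exceeds $132$. IKPLS therefore spends both components on the first response.

Of the total sum of squares $245$, IKPLS explains $101$ and PCR explains $145$. SIMPLS spends its second component on the second response and explains $144+400/101\approx148$.

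### 8.2. Shrinkage

Apply Theorem 1 with
$$v_1=(1,0)^T,\quad v_2=\tfrac15(3,4)^T,\quad v_3=\tfrac15(3,-4)^T,\quad\lambda_a=1,\quad(\omega_1,\omega_2,\omega_3)=(\varepsilon,1,\varepsilon).$$
Equation (4) gives
$$\|B_2\|_F^2-\|B\|_F^2=\frac{28}{625}\varepsilon+O(\varepsilon^2),$$
which is positive for small $\varepsilon$. It stays positive when any ties are removed by Corollary 1 with $\theta$ close to $1$.

## 9. Conclusion

The eigenpairs and score norms that determine $Q$ in IKPLS also determine $R$ in the basis of the weights (Lemma 1). They are free apart from one inequality per component (Theorem 1). With two responses, this freedom removes both classical guarantees of PLS1, for IKPLS and hence for NIPALS.

The losses are nevertheless bounded by functions of $A$ alone, whatever the number of responses and the conditioning of $X$. Theorem 2 gives the exact factor for the explained sum of squares, and Theorem 4 gives the exact leading term for the coefficient norm. Theorem 3 shows that the factor for the residual sum of squares is exponential. Its growth rate lies between $(7/4)^{1/4}$ and $4$ per component, and I have not determined it exactly.

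These are worst-case statements about the calibration data in exact arithmetic, and they do not rank the methods by prediction error. Where shrinkage or a fit at least as close as that of PCR must be guaranteed with several responses, SIMPLS provides both (Theorem 5).
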